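# The sharp local rate of the Frobenius-optimal Perry conjugate gradient method with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Ning choose the parameter of a symmetric Perry matrix by minimizing its Frobenius distance to the self-scaling memoryless BFGS matrix. We determine what this choice gains over steepest descent. We assume exact line searches and an inactive safeguard on the parameter, the latter being automatic for convex functions with 2-Lipschitz gradient. On a strictly convex quadratic of any dimension, the method either stops after one step or approaches a zigzag between two eigenspaces. For condition number $\kappa$, its worst asymptotic factor in function values is $\rho^2$, where $8\rho/(1-\rho^2)=\kappa-1/\kappa$. Steepest descent obeys the same equation with 4 in place of 8. The factor $\rho^2$ also bounds the R-linear rate at a nondegenerate minimizer of a $C^2$ function. For general smooth strongly convex functions we prove the global factor $1-6/(\kappa+54)$, and for large $\kappa$ we give an example whose factor exceeds $1-7.63/\kappa$.

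*Keywords:* unconstrained optimization, conjugate gradient method, Perry matrix, exact line search, rate of convergence

*MSC:* 90C53, 65K05, 65F10

## 1. Introduction

We consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable. A line search method generates $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The line search is called exact if

$$\alpha_k>0,\qquad g_{k+1}^Td_k=0. \tag{2}$$

For steepest descent with exact line search, the rate is well understood. Akaike [1] proved that, on a strictly convex quadratic, the normalized gradients approach a zigzag between two eigenspaces. The worst factor in function values is $\rho_0^2$, where $\rho_0=(\kappa-1)/(\kappa+1)$ and $\kappa$ is the condition number. De Klerk, Glineur and Taylor [2] extended this factor to all smooth strongly convex functions. Limit theorems of Akaike's type are also known for other gradient methods [3] and for restarted conjugate gradients [4, 5]. In these methods each step or cycle starts afresh from the current gradient.

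Less is known when the previous direction is retained. Crowder and Wolfe [6] and Powell [7] showed that conjugate gradients without restarts may converge only linearly. Das Gupta et al. [8] obtained worst-case bounds for the Fletcher–Reeves and Polak–Ribière–Polyak methods. Their analytic bounds rest on the angle between $d_k$ and $-g_k$, and therefore cannot improve on $\rho_0^2$.

Many recent conjugate gradient methods are designed by comparison with a quasi-Newton update; see [9, 10, 11]. Yao and Ning [12] use $d_{k+1}=-Q_{k+1}g_{k+1}$, where

$$Q_{k+1}=I-t_k\frac{s_ky_k^T+y_ks_k^T}{s_k^Ty_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{3}$$

They found that the Frobenius distance from (3) to the self-scaling memoryless BFGS matrix is minimized by

$$t_k=\frac1{1+a_k},\qquad a_k=\frac{\|s_k\|^2\|y_k\|^2}{(s_k^Ty_k)^2}, \tag{4}$$

for every value of the scaling. They proved global convergence of a safeguarded version under Wolfe line searches, but gave no rate.

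We ask how much speed the choice (4) buys. For $\kappa\ge1$ define $\rho=\rho(\kappa)\in[0,1)$ by

$$\frac{8\rho}{1-\rho^2}=\kappa-\frac1\kappa,\qquad\text{that is,}\qquad \rho(\kappa)=\frac{\kappa^2-1}{4\kappa+\sqrt{\kappa^4+14\kappa^2+1}}. \tag{5}$$

This function is increasing. For $\kappa>1$ it satisfies

$$\rho^{-1}-\rho=2(\rho_0^{-1}-\rho_0).$$

In particular, $\rho^2=1-8/\kappa+O(\kappa^{-2})$, whereas $\rho_0^2=1-4/\kappa+O(\kappa^{-2})$.

Under exact line searches, and with the safeguard on $t_k$ inactive, we prove the following.

- On strictly convex quadratics a limit theorem of Akaike's type holds, and the worst asymptotic factor is exactly $\rho(\kappa)^2$ (Theorem 1).
- The same factor bounds the R-linear rate of convergence to a nondegenerate minimizer of a $C^2$ function (Theorem 2).
- On all smooth strongly convex functions the method has the global R-linear factor $1-6/(\kappa+54)$. This is smaller than $\rho_0^2$ for $\kappa\ge102$ (Theorem 3).
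- For large $\kappa$, some such function has a factor above $1-7.63/\kappa$. Thus quadratics are not the worst case, unlike for steepest descent (Theorem 4).

The main tool is a quantity that increases along the iteration although $t_k$ varies from step to step. The strategy of using a monotone quantity is Akaike's, but the quantity itself depends on the exact form of (4).

Section 2 derives the form of the method under (2). Section 3 proves Theorems 1–3, and Section 4 constructs the example.

## 2. Motivations and the corresponding two-term method

### 2.1. Motivations

Under (2) we have $g_{k+1}^Ts_k=0$, so (3) gives

$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac1{1+a_k}\,\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{6}$$

Since $a_k\ge1$, at most half of the Hestenes–Stiefel parameter is used. The theory of linear conjugate gradients therefore does not apply, even on quadratics.

Lemma 1 below shows that the angle between $d_k$ and $-g_k$ never exceeds $\arcsin(1/3)$. From this fact, [2, Theorem 5.1] yields only the factor $((2\kappa-1)/(2\kappa+1))^2$, which is worse than $\rho_0^2$. To see a gain, one has to relate consecutive steps.

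### 2.2. The parameter as a shift

Put $\ell_k=\|y_k\|^2/s_k^Ty_k$. Then $d_k^T(y_k+\ell_ks_k)=(1+a_k)d_k^Ty_k$, and (6) gives

$$d_{k+1}^T(y_k+\ell_ks_k)=0. \tag{7}$$

This is conjugacy with respect to a shifted secant vector, of the kind used by Li and Fukushima [13]. On a quadratic with Hessian $A$, consecutive directions are conjugate for $A+\ell_kI$.

### 2.3. The corresponding algorithm

As in [12], we truncate $\beta_k$ at zero.

**Algorithm 1.**

- *Step 1:* Choose $x_1$ with $g_1\neq0$. Set $d_1=-g_1$ and $k=1$.
- *Step 2:* Find $\alpha_k$ satisfying (2) and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.
- *Step 3:* Set $d_{k+1}=-g_{k+1}+\beta_k^+d_k$, where $\beta_k^+=\max\{\beta_k,0\}$ and $\beta_k$ is given by (6).
- *Step 4:* Increase $k$ by one and return to Step 2.

The algorithm NTPA of [12] also imposes the safeguard $t_k\le s_k^Ty_k/\|y_k\|^2$ to ensure descent. Under (2), descent holds without it. If $f$ is convex with $L$-Lipschitz gradient and $L\le2$, then $s_k^Ty_k/\|y_k\|^2\ge1/2$, so Algorithm 1 is exactly NTPA with exact line search. Multiplying $f$ by a positive constant does not change the iterates of Algorithm 1.

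## 3. Convergence analysis

Let $x^*$ be the minimizer under consideration, and put $F_k=f(x_k)-f(x^*)$. Define

$$m_k=-d_k-g_k,\qquad \tau_k=\frac{\|m_k\|}{\|g_k\|},\qquad D_k=1+\tau_k^2,\qquad \sigma_k=\frac{\tau_k}{\sqrt{D_k}},$$

$$r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\qquad \chi_k=-\frac{g_k^Tg_{k+1}}{\|g_k\|\|g_{k+1}\|},\qquad \varphi(a)=\frac{\sqrt{a-1}}{1+a}.$$

The function $\varphi$ increases on $[1,3]$ from $0$ to $1/\sqrt8$, and decreases afterwards.

For the local analysis we need more general initial directions. A *run* is a sequence generated by Steps 2–4 from any $d_1=-g_1-m_1$ with $m_1^Tg_1=0$ and $\tau_1\le1/\sqrt8$.

**Lemma 1.** *Along a run, $m_k^Tg_k=0$ and $\sigma_k\le1/3$. If $g_{k+1}\ne0$, then $|\chi_k|\le\sigma_k$ and*

$$a_k=D_k(1+r_k^2+2r_k\chi_k)=1+D_k\big[(r_k+\chi_k)^2+\sigma_k^2-\chi_k^2\big], \tag{8}$$

$$\beta_k=\frac{r_k(r_k+\chi_k)}{1+a_k},\qquad \tau_{k+1}=\frac{\sqrt{D_k}\,(r_k+\chi_k)^+}{1+a_k}\le\varphi(a_k)\le\frac1{\sqrt8}. \tag{9}$$

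*If $\chi_k=\sigma_k>0$, then $g_{k+1}\in\operatorname{span}\{g_k,d_k\}$.*

**Proof.** Since $m_{k+1}=-\beta_k^+d_k$, condition (2) gives $m_{k+1}^Tg_{k+1}=0$. Hence $\|d_k\|^2=D_k\|g_k\|^2$ and $d_k^Ty_k=-d_k^Tg_k=\|g_k\|^2$.

The component of $g_k$ orthogonal to $d_k$ has length $\sigma_k\|g_k\|$, and $g_{k+1}\perp d_k$. The Cauchy–Schwarz inequality and its equality case give both statements on $\chi_k$.

The identities in (8) and (9) follow from (4), (6) and $D_k(1-\sigma_k^2)=1$. By (8), $D_k(r_k+\chi_k)^2\le a_k-1$. This gives the inequality in (9), and hence $\sigma_{k+1}\le1/3$. ∎

We first treat quadratic functions.

**Assumption 1.** *$f(x)=\frac12(x-x^*)^TA(x-x^*)$, where $A$ is symmetric positive definite with condition number $\kappa$.*

In this case $s_k^Ty_k=\alpha_k\|g_k\|^2=2(F_k-F_{k+1})$. Put

$$w_k=-\frac{g_k^Tg_{k+1}}{s_k^Ty_k}.$$

**Lemma 2.** *Suppose that Assumption 1 holds and that $\beta_{k-1}>0$ in a run. Then*

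$$w_k=\ell_{k-1}\tau_k^2\in\big(0,\|A\|/8\big]. \tag{10}$$

*In particular $g_{k+1}\ne0$, $\chi_k>0$ and $\beta_k>0$. Moreover,*

$$a_{k-1}r_k\chi_k\le\frac{F_{k+1}}{F_k}<1. \tag{11}$$

*The first inequality is an equality if $m_k$, $d_k$ and $x_{k+1}-x^*$ lie in a two-dimensional subspace.*

**Proof.** The vector $m_k$ is a nonzero multiple of $s_{k-1}$. Thus (7) gives $d_k^TAm_k=-\ell_{k-1}d_k^Tm_k=\ell_{k-1}\|m_k\|^2$. Using $g_{k+1}\perp d_k$ and $m_k\perp g_k$, we obtain

$$W:=-g_k^Tg_{k+1}=m_k^Tg_{k+1}=m_k^Ty_k=\alpha_k\ell_{k-1}\|m_k\|^2 .$$

This proves (10), since $0<\ell_{k-1}\le\|A\|$. Then $\beta_k>0$ by (9).

The vectors $x_{k+1}-x^*$ and $s_k$ are orthogonal in the $A$-inner product, and each has inner product $W$ with $m_k$. Bessel's inequality gives

$$m_k^TAm_k\ge\frac{W^2}{2F_{k+1}}+\frac{W^2}{2(F_k-F_{k+1})}=\frac{W^2}{\alpha_k\|g_k\|^2}\,\frac{F_k}{F_{k+1}},$$

with equality in the two-dimensional case. The left side equals $\ell_{k-1}\|m_k\|^2/a_{k-1}=W/(\alpha_ka_{k-1})$. Since $W=r_k\chi_k\|g_k\|^2$, (11) follows. ∎

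We can now define the monotone quantity. Let $\hat a:[0,1/\sqrt8]\to[1,3]$ be the inverse of $\varphi$ on $[1,3]$, and set

$$\Omega(\tau)=\frac{(1+\hat a(\tau))^2}{\hat a(\tau)^{3/2}},\qquad M_k=w_k\,\Omega(\tau_k).$$

The logarithmic derivatives of $(1+a)^2a^{-3/2}$ and $\varphi(a)$ are $\frac{a-3}{2a(1+a)}$ and $\frac{3-a}{2(a-1)(1+a)}$. Hence

$$\frac{d\log\Omega}{d\log\tau}=-\Big(1-\frac1{\hat a(\tau)}\Big),\qquad 0<\tau<1/\sqrt8. \tag{12}$$

So $\Omega$ is continuous, positive and strictly decreasing, with $\Omega(0)=4$.

**Lemma 3.** *Suppose that Assumption 1 holds and that $\beta_{k-1}>0$ in a run. Then $M_{k+1}\ge M_k$. Equality implies*

$$a_k\chi_k=r_k,\qquad \chi_k=\sigma_k=\sigma_{k+1}. \tag{13}$$

**Proof.** We omit the index $k$ and mark the index $k+1$ by a prime. By Lemma 2, $\chi>0$. Put

$$J=\frac{r+\chi}{(1+a)\chi},\qquad \nu=1-\frac1a\ge0 .$$

From (8)–(10),

$$\tau'=J\chi\sqrt D=J\tau\frac\chi\sigma\le J\tau,\qquad \frac{w'}w=\tau'^2\,\frac{1+r^2+2r\chi}{r\chi}=J^2\frac{a\chi}r. \tag{14}$$

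Bernoulli's inequality gives

$$\frac r{a\chi}=1+\Big(1+\frac1a\Big)(J-1)\le J^{1+1/a}.$$

Thus $w'/w\ge J^\nu$, strictly unless $J=1$. It remains to prove

$$\Omega(\tau')\ge J^{-\nu}\Omega(\tau). \tag{15}$$

*Case $J\ge1$.* If $\tau'\le\tau$, then (15) is clear. Otherwise, $\tau'\le\varphi(a)$ implies $\hat a\le a$ on $[\tau,\tau']$. By (12) and (14), $\Omega(\tau')/\Omega(\tau)\ge(\tau'/\tau)^{-\nu}\ge J^{-\nu}$.

*Case $J<1$.* Here $a\chi/r>1$. We first show that $r\le1$. Suppose that $r>1$, and put $h=r\chi$ and $b=a_{k-1}$. Then $\chi<h<1/b$ by (11), and

$$\frac{a\chi}r=D\Big(h+\frac{\chi^2}h+2\chi^2\Big).$$

If $h\le\sigma$, this is at most $D(2\sigma+2\sigma^2)=2\sigma/(1-\sigma)\le1$. If $h>\sigma$, we use that $h+\sigma^2/h$ increases for $h\ge\sigma$. Together with $\tau\le\varphi(b)$, this gives

$$\frac{a\chi}r\le D\Big(\frac1b+b\sigma^2+2\sigma^2\Big)=\frac{1+\tau^2(1+b)^2}{b}\le1 .$$

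Both alternatives contradict $a\chi/r>1$. Hence $r\le1$, and (8) yields $a\le\frac98\big(2+\frac23\big)=3$.

Since $r+\chi\ge\chi$, (8) also yields

$$a-1\le D(r+\chi)^2\frac{\sigma^2}{\chi^2}=\big((1+a)J\tau\big)^2 .$$

So $\varphi(a)\le J\tau$. As $a\le3$, it follows that $\hat a\ge a$ on $[J\tau,\tau]$. By (12) and (14), $\Omega(\tau')\ge\Omega(J\tau)\ge J^{-\nu}\Omega(\tau)$, which proves (15).

If $M'=M$, then $J=1$. Hence $a\chi=r$ and $w'=w$. This forces $\tau'=\tau$, and (14) gives $\chi=\sigma$. ∎

Two consecutive equalities determine the motion.

**Lemma 4.** *Suppose that Assumption 1 holds, and that $\beta_{k-2}>0$ and $M_{k-1}=M_{k+1}$ in a run. Then $g_k$ lies in the sum of two eigenspaces of $A$, with eigenvalues $\lambda<\lambda'$. Let $\rho=\rho(\lambda'/\lambda)$, and let $\sigma$ be the positive root of*

$$\sigma(1+\rho^2)=\rho(1-3\sigma^2). \tag{16}$$

*Then $r_k=\rho$, $F_{k+1}/F_k=\rho^2$, $\chi_k=\sigma_k=\sigma_{k+1}=\sigma$, $a_k=\rho/\sigma$, and*

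$$\alpha_k\lambda=(1-\rho)(1-\sigma),\qquad \alpha_k\lambda'=(1+\rho)(1+\sigma). \tag{17}$$

**Proof.** The relations (13) hold at $k-1$ and at $k$, with a common value $\sigma>0$. By Lemma 1, the plane $\Pi=\operatorname{span}\{g_{k-1},d_{k-1}\}$ contains $g_k$, hence $d_k$, and hence $g_{k+1}$. It therefore contains $Ad_{k-1}$ and $Ad_k$. Since $d_{k-1}$ and $d_k$ are independent, $\Pi$ is invariant under $A$.

In particular $x_{k+1}-x^*=A^{-1}g_{k+1}\in\Pi$, so equality holds in (11). With (13), this gives

$$r_{k-1}r_k=F_{k+1}/F_k<1 .$$

By (8) and (13), both $r_{k-1}$ and $r_k$ solve $\sigma(1+r^2)=r(1-3\sigma^2)$. The two roots of this equation have product 1. Hence $r_{k-1}=r_k=:\rho<1$, (16) holds, and $F_{k+1}/F_k=\rho^2$.

In the $A^{-1}$-inner product, $y_k$ and $g_{k+1}$ form an orthogonal basis of $\Pi$. Their squared norms are $\alpha_k\|g_k\|^2$ and $\alpha_k\|g_k\|^2\rho^2/(1-\rho^2)$. After normalization, their Euclidean Gram matrix represents $A|_\Pi$. Therefore

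$$\alpha_k\operatorname{tr}A|_\Pi=2(1+\rho\sigma),\qquad \alpha_k^2\det A|_\Pi=(1-\rho^2)(1-\sigma^2),$$

which gives (17). Finally, (16) is equivalent to $(1+\rho\sigma)(\rho+\sigma)=2\rho(1-\sigma^2)$. Thus

$$\frac{\lambda'}\lambda-\frac\lambda{\lambda'}=\frac{4(1+\rho\sigma)(\rho+\sigma)}{(1-\rho^2)(1-\sigma^2)}=\frac{8\rho}{1-\rho^2},$$

and so $\rho=\rho(\lambda'/\lambda)$. ∎

To pass to limits, we describe a run by its states $P_k=(g_k,d_k)/\|g_k\|$. They belong to the compact set

$$K=\{(g,d):\ \|g\|=1,\ g^Td=-1,\ \|d\|^2\le9/8\}.$$

Under Assumption 1, the quantities $\alpha_k$, $w_k$, $M_k$ and $F_{k+1}/F_k$ are continuous functions of $P_k$. The map $\mathcal T:P_k\mapsto P_{k+1}$ is continuous wherever $g_{k+1}\ne0$. By (9) and Lemma 2, it maps $K_+=\{P\in K:w(P)>0\}$ into itself.

**Theorem 1.** *Suppose that Assumption 1 holds. If $g_1$ is an eigenvector of $A$, Algorithm 1 stops after one step. Otherwise it never stops, and there are eigenvalues $\lambda<\lambda'$ of $A$ such that the distance from $g_k/\|g_k\|$ to the sum of their eigenspaces tends to zero. With $\rho=\rho(\lambda'/\lambda)$ and $\sigma$ as in (16),*

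$$\frac{F_{k+1}}{F_k}\to\rho^2,\qquad \chi_k\to\sigma,\qquad t_k\to\frac\sigma{\rho+\sigma},\qquad \beta_k\to\rho\sigma .$$

*For $\kappa>1$, the largest value of $\lim F_{k+1}/F_k$ over all such starting points is $\rho(\kappa)^2$.*

**Proof.** The first statement is clear. In the other case $g_2\ne0$ and $\chi_1=0$, so $\beta_1>0$. By Lemmas 2 and 3, the run is infinite and $(M_k)_{k\ge2}$ increases to a finite limit $M_\infty>0$.

Take any convergent subsequence of $(P_k)$, and refine it so that $P_{k-2}\to\bar P$. Then $M(\bar P)=M_\infty$, so $\bar P\in K_+$. By continuity, $M$ is constant along the run starting at $\bar P$. Hence the limit $\mathcal T^2\bar P$ of the subsequence is a state described by Lemma 4.

It follows that $\sigma_{k+1}-\sigma_k\to0$. It also follows that $(\sigma_k)$ has finitely many limit points, since $A$ has finitely many pairs of eigenvalues. Thus $\sigma_k$ converges to some $\sigma$, and $w_k=M_k/\Omega(\tau_k)$ converges to some $w$.

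At every limit state, $\sigma$ determines $\rho<1$ by (16), and $w=\rho\sigma/\alpha$ determines the step size $\alpha$. Then (17) determines $\lambda$ and $\lambda'$. So all limit states belong to the same pair, and the stated limits follow from Lemma 4, (4) and (9).

Finally, $\lambda'/\lambda\le\kappa$. Equality holds when $g_1$ is a sum of eigenvectors for the two extreme eigenvalues, because the gradients then stay in their span. ∎

As $\lambda'/\lambda\to\infty$, the limit of $t_k$ tends to $1/4$, and the limiting angle between consecutive gradients tends to $\arccos(-1/3)$. We do not claim that $\lambda$ and $\lambda'$ are always the extreme eigenvalues represented in $g_1$.

The next theorem carries the sharp rate over to nonquadratic functions.

**Theorem 2.** *Suppose that Algorithm 1 generates an infinite sequence converging to a stationary point $x^*$. Suppose that $f$ is $C^2$ near $x^*$ and that $A=\nabla^2f(x^*)$ is positive definite with condition number $\kappa$. Then*

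$$\limsup_{k\to\infty}F_k^{1/k}\le\rho(\kappa)^2 .$$

**Proof.** Fix $q$ with $\rho(\kappa)^2<q<1$. On the quadratic with Hessian $A$, call a step, or its state, *slow* if $F_{k+1}/F_k\ge q$. We first show that the number of slow steps is bounded uniformly over all runs on this quadratic.

Every run has $w_k\ge0$ for $k\ge2$, because either Lemma 2 applies or $d_k=-g_k$. The slow states with $w\ge0$ form a compact set $S$, on which $\beta>0$. By Lemma 2, $M\ge c$ on $\mathcal T(S)$ for some $c>0$. If $j\ge2$ is the first slow index after 1, Lemma 3 gives $M_k\ge c$ for all $k>j$.

The set of states $P$ with $M(P)\ge c$ and $\mathcal T^2P$ slow is also compact. On this set, $M(\mathcal T^3P)-M(\mathcal TP)$ is positive by Lemmas 3 and 4, and hence at least some $\varepsilon>0$. So each slow step $k\ge j+3$ satisfies $M_{k+1}-M_{k-1}\ge\varepsilon$. Since $M_k\le\|A\|/2$ for $k>j$, a run has at most $N_0=4+\|A\|/\varepsilon$ slow steps.

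We now return to $f$. For large $k$ we have $0<F_{k+1}\le F_k$ and $y_k=A_ks_k$ with $A_k\to A$. Therefore

$$g_{k+1}=g_k+\frac{\|g_k\|^2}{d_k^TA_kd_k}A_kd_k,\qquad F_k=\Big(\frac12+o(1)\Big)g_k^TA^{-1}g_k .$$

Fix $N>N_0$ and take any subsequence along which $P_k$ converges. The following states and ratios of function values converge to those of a run on the quadratic, up to the step at which that run stops. If it stops within $N$ steps, then $F_{k+N}/F_k\to0$ by monotonicity. Otherwise the limit is at most $q^{N-N_0}$.

Hence $\limsup F_{k+N}/F_k\le q^{N-N_0}$, which implies $\limsup F_k^{1/k}\le q^{1-N_0/N}$. Let $N\to\infty$, and then let $q$ decrease to $\rho(\kappa)^2$. ∎

We turn to a global bound that needs no second derivatives.

**Assumption 2.** *$f$ is $\mu$-strongly convex on $R^n$ with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.*

For steepest descent, the average of $g_k$ and $g_{k+1}$ has squared norm $\|y_k\|^2/4$. The next lemma replaces 4 by 6, up to terms that telescope.

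**Lemma 5.** *For each step of Algorithm 1 with $g_{k+1}\neq0$, there is $c\in[0,1]$ such that $V=g_k+cy_k+m_k-m_{k+1}$ satisfies*

$$6\|V\|^2\le\|y_k\|^2+\tfrac45\big(\|g_k\|^2-\|g_{k+1}\|^2\big), \tag{18}$$

$$-(cV+m_{k+1})^Ts_k\le\tfrac34\|y_k\|\|s_k\|. \tag{19}$$

*Moreover, $\|g_{k+1}\|^2\le\frac98\|y_k\|^2$.*

**Proof.** The last statement follows from $\|y_k\|^2\ge(1-\chi_k^2)\|g_{k+1}\|^2$. With (9), it gives $\|m_{k+1}\|\le\frac38\|y_k\|$.

Put $u=-d_k/\|d_k\|$, and scale so that $g_k^Tu=1$. Write $g_k=u+p$ and $y_k=-u+\eta$ with $p,\eta\perp u$. Let $\xi=\|\eta\|$ and $h=p^T\eta$. Then $\|p\|=\tau_k$, so $|h|\le\tau_k\xi\le\xi/\sqrt8$. By (6),

$$V=(E-c)u+c\eta,\qquad E=D_k-\frac{(\xi^2+h)^+}{2+\xi^2}\in\Big(0,\frac98\Big].$$

Since $c(E-c)\le E^2/4<\frac38\le\frac38\|y_k\|$, (19) holds for every $c\in[0,1]$.

The right side of (18) equals $(9+\xi^2-8h)/5$. If $E>1+\xi^2$, then $\xi^2<1/8$. We take $c=1$, so that $\|V\|^2\le9/64$, while the right side is at least $8/5$.

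Otherwise we take $c=E/(1+\xi^2)$, which gives

$$\|V\|^2=\frac{\xi^2E^2}{1+\xi^2}\le\frac{\xi^2}{1+\xi^2}\Big(\frac18+\frac{2-h}{2+\xi^2}\Big)^2 .$$

This bound is convex in $h$, so it suffices to check $h=\pm\xi/\sqrt8$. Write $h=v/2$, $\xi^2=2v^2$ and $R=2v^2-4v+9>0$. The required inequality is

$$15v^2(v^2-2v+9)^2\le16(1+2v^2)(1+v^2)^2R .$$

We have $(v^2-2v+9)^2=9R+v^2(v-2)^2$ and $2R-3(v-2)^2=v^2+4v+6>0$. With $z=v^2$, it is therefore enough that $135z+10z^2\le16(1+2z)(1+z)^2$. The difference of the two sides is

$$32z\big(z-\tfrac38\big)^2+\big(94z^2-\tfrac{151}2z+16\big).$$

This is positive, because the last quadratic has negative discriminant. ∎

**Theorem 3.** *Suppose that Assumption 2 holds. Then the iterates of Algorithm 1 satisfy*

$$F_{k+1}\le2\Big(1-\frac6{\kappa+54}\Big)^kF_1 .$$

**Proof.** We may assume $g_{k+1}\ne0$. Put $z_k=x_k-x^*$, $\Delta=F_k-F_{k+1}$ and $e=\|s_k-y_k/L\|$. Every function satisfying Assumption 2 obeys [14, Theorem 4]

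$$f(x_k)\ge f(x_{k+1})-g_{k+1}^Ts_k+\frac{\|y_k\|^2}{2L}+\frac{\mu e^2}{2(1-\mu/L)} .$$

By (2),

$$\Delta\ge\frac{\|y_k\|^2}{2L}+\frac\mu2e^2. \tag{20}$$

Take $c$ and $V$ from Lemma 5, and let $\bar z=z_k+cs_k$. Strong convexity and (2) give

$$(g_k+cy_k)^Tz_k=(1-c)g_k^Tz_k+cg_{k+1}^Tz_{k+1}\ge F_{k+1}+\frac\mu2\|\bar z\|^2 .$$

On the other hand, $V^Tz_k\le\|V\|^2/(2\mu)+\frac\mu2\|\bar z\|^2-cV^Ts_k$. Combining these inequalities with (18) and (19), we find

$$F_{k+1}+m_k^Tz_k-m_{k+1}^Tz_{k+1}\le\frac{\|g_k\|^2-\|g_{k+1}\|^2}{15\mu}+\frac{\|y_k\|^2}{12\mu}+\frac34\|y_k\|\|s_k\| .$$

Since $\|s_k\|\le\|y_k\|/L+e$, we have $\frac34\|y_k\|\|s_k\|\le\frac{39}{16L}\|y_k\|^2+\frac L{12}e^2$. By (20), the last two terms of the display are at most $(\kappa/6+5)\Delta$. Thus

$$\mathcal E_k=\Big(\frac\kappa6+7\Big)F_k+\frac{\|g_k\|^2}{15\mu}-m_k^Tz_k$$

satisfies $\mathcal E_k-\mathcal E_{k+1}\ge F_{k+1}+2\Delta$.

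By (9) and strong convexity, $|m_k^Tz_k|\le\|g_k\|^2/(16\mu)+F_k$. Hence $\mathcal E_k\ge(\kappa/6+6)F_k$. Lemma 5 and (20) give $\|g_{k+1}\|^2\le\frac94L\Delta$, and so

$$\mathcal E_{k+1}\le\Big(\frac\kappa6+8\Big)F_{k+1}+\frac{3\kappa}{10}\Delta\le\Big(\frac\kappa6+8\Big)(\mathcal E_k-\mathcal E_{k+1}).$$

Therefore $\mathcal E_{k+1}\le\frac{\kappa+48}{\kappa+54}\mathcal E_k$. Finally, $m_1=0$ and $\|g_1\|^2\le2LF_1$ give $\mathcal E_1\le2(\kappa/6+6)F_1$. ∎

## 4. A nonquadratic example

This section shows that the factor $\rho(\kappa)^2$ fails under Assumption 2 alone. We adapt the root-of-unity cycles of Goujaud, Taylor and Dieuleveut [15] for the heavy-ball method, in the decaying form used by Hernanz [16]. Here the spiral must also satisfy (2) and (6), and it must be reached from $d_1=-g_1$.

We use the following interpolation theorem [14, Theorem 4]. Finitely many triples $(x_k,v_k,\psi_k)$ are the points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if

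$$\psi_j-\psi_k-v_k^T(x_j-x_k)\ge\frac{\|v_j-v_k\|^2}{2\Lambda}\quad\text{for all } j,k. \tag{21}$$

By the Arzelà–Ascoli theorem, the same holds for a sequence of triples.

**Theorem 4.** *For every sufficiently large $\kappa$, there are a function on $R^3$ satisfying Assumption 2 and a starting point for which Algorithm 1 gives*

$$\frac{F_{k+1}}{F_k}>1-\frac{7.63}\kappa\qquad\text{for all } k\ge2 .$$

**Proof.** *The spiral.* Identify $R^3$ with $R\times\mathbb C$. Let $\omega=e^{2\pi i/3}$ and $U(p,\zeta)=(p,\omega\zeta)$. For $r,\sigma\in(0,1)$ put

$$u_k=U^k\Big(\sqrt{(1+2\sigma)/3},\ \sqrt{2(1-\sigma)/3}\Big).$$

This sequence consists of three unit vectors with mutual inner products $\sigma$. For $k\ge2$ define

$$x_k=r^{k-2}(I-rU)^{-1}u_k,\qquad g_k=r^{k-2}(u_k-\sigma u_{k-1}),\qquad d_k=-r^{k-2}u_k .$$

Then $x_{k+1}=x_k+d_k$, $g_{k+1}^Td_k=0$ and $d_{k+1}=-g_{k+1}+r\sigma d_k$. Also $r_k=r$, $\sigma_k=\sigma$ and $\chi_k=\chi:=\sigma^2/(1+\sigma)$. By (8) and (9), the rule (6) gives $\beta_k=r\sigma$ precisely when

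$$\sigma(2-\sigma^2+r^2+2r\chi)=(1-\sigma^2)(r+\chi). \tag{22}$$

At $r=1$ this reduces to $2\sigma^3+3\sigma^2+2\sigma=1$, which has a simple root $\bar\sigma\in(0.317,0.318)$. So (22) has a continuous solution $\sigma(r)\to\bar\sigma$ as $r\uparrow1$. All limits below refer to $r\uparrow1$.

*Interpolation for $k\ge2$.* Put $\mu=(1-\sigma)(1-r)$ and $b=(1-\sigma\bar\omega)(1-r\omega)-\mu$. We seek $f=\frac\mu2\|x\|^2+\psi$ with $\psi$ convex. Writing $x_k=(p_k,\zeta_k)$, we prescribe

$$v_k=g_k-\mu x_k=(0,b\zeta_k),\qquad \psi_k=\tfrac12(\operatorname{Re}b)|\zeta_k|^2 .$$

The left side of (21) is at least

$$\tfrac12(\operatorname{Re}b)|\zeta_j-\zeta_k|^2-|\operatorname{Im}b|\,|\operatorname{Im}(\zeta_j\bar\zeta_k)| .$$

The points $\zeta_k$ lie on three rays at angles $2\pi/3$, so $|\operatorname{Im}(\zeta_j\bar\zeta_k)|\le|\zeta_j-\zeta_k|^2/(2\sqrt3)$. For $r$ near 1, (21) therefore holds for $j,k\ge2$ with

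$$\Lambda=\frac{|b|^2}{\operatorname{Re}b-|\operatorname{Im}b|/\sqrt3}\ \to\ \frac{3(1+\bar\sigma+\bar\sigma^2)}{1+2\bar\sigma}.$$

*The first step.* Let $\gamma$ be the larger root of $2\sigma\gamma^2=(1-\sigma^2)(\gamma-\sigma)$. For $\sigma\in(0.317,0.318)$, the left side is smaller than the right side at $0.92$. So this root exists and $\gamma>0.92$.

Set $x_1=x_2+Tu_1$ and $g_1=\gamma u_1$, where $T>0$ will be fixed below. Since $g_2\perp u_1$, the exact step along $-g_1$ leads to $x_2$. Formula (6) gives $\beta_1=(1-\sigma^2)/(2\gamma^2+1-\sigma^2)=\sigma/\gamma$. Hence $d_2=-u_2$, as required.

It remains to choose $\psi_1$. For fixed $T$, the vector $v_1=g_1-\mu x_1$ satisfies

$$v_1=\gamma u_1-\Big((1-\sigma)\sqrt{(1+2\sigma)/3},\ 0\Big)+o(1).$$

Its first coordinate is positive for $r$ near 1. Moreover, $p_k\le p_2$ for $k\ge2$, and $\zeta_k$, $v_k$, $\psi_k$ are uniformly bounded. So the inequalities (21) involving the index 1 hold if

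$$T\sup_{k\ge2}v_k^Tu_1+C\le\psi_1\le T\,v_1^Tu_1-C, \tag{23}$$

where $C$ is independent of $T$ and $r$ as long as $\mu T\le1$. Since $|b\zeta_k|\le|b\zeta_2|$, we have

$$v_1^Tu_1-\sup_{k\ge2}v_k^Tu_1\ge\gamma-\frac{1-\sigma}3\Big(1+2\sigma+2\sqrt{1+\sigma+\sigma^2}\Big)+o(1)\ge0.92-0.915+o(1).$$

Fix $T$ with $0.004\,T>2C$. Then (23) has a solution $\psi_1$ for all $r$ close to 1.

*The rate.* The resulting $f$ satisfies Assumption 2 with $L=\Lambda+\mu$. Since $x_k$, $g_k$ and $\psi_k$ tend to zero, we have $x^*=0$, $f(x^*)=0$ and $F_{k+1}/F_k=r^2$ for $k\ge2$. The ratio $\kappa=L/\mu$ is continuous in $r$ and tends to infinity, so it takes every large value. Using the cubic equation for $\bar\sigma$, we get

$$\kappa(1-r^2)\to\frac{6(1+\bar\sigma+\bar\sigma^2)}{(1+2\bar\sigma)(1-\bar\sigma)}=\frac{3(1+\bar\sigma)}{\bar\sigma(1+2\bar\sigma)}<7.63 .$$

This proves the theorem. ∎

Write the worst asymptotic factor in function values as $1-c(\kappa)/\kappa$. The table summarizes the behaviour of $c(\kappa)$ as $\kappa\to\infty$ under exact line search.

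| Strongly convex objective | Steepest descent | Algorithm 1 |
|---|---|---|
| quadratic | 4 | 8 |
| $C^2$ with Lipschitz gradient | 4 | 8 |
| Lipschitz gradient only | 4 | between 6 and 7.63 |

The exact value of the last entry remains open.
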